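# Dimension Dependence of Fully Linear Error Bounds for Quadratic Models in Derivative-free Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Hare, and Roberts recently proved fully linear error bounds for the minimum norm (MN), minimum Frobenius norm (MFN), and quadratic generalized simplex derivative (QS) models. With $m+1$ sample points in $\mathbb R^n$, their MN and MFN constants are always at least of order $m\sqrt n$. We reduce the constants on every poised sample set and remove the compactness assumption for the MN model. For every $2n\le m\le n(n+3)/2$, we then construct sample sets on which all three models have constants $\mathcal O(\sqrt{m/n})$. No sample set and no interpolation rule that is linear in the data can improve this order by more than a factor $\log^2m$. When $m$ is proportional to $n^2$, the order is exactly optimal. On well-separated sample sets, the optimal order is instead $\sqrt n+m/n$. Finally, on suitable sets, minimizing the spectral norm of the Hessian gives dimension-free constants with any fixed fraction, less than one, of the points needed for determined interpolation.

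## 1 Introduction

Model-based derivative-free optimization (DFO) methods replace the objective by a model that interpolates it on a sample set. Their first-order analysis requires the model to be *fully linear* [8]: on a ball of radius $\Delta$, its errors in value and gradient are at most $\kappa\Delta^2$ and $\kappa\Delta$. The growth of $\kappa$ with the dimension $n$ enters directly into the complexity of these methods [4, 5]. This paper asks how small $\kappa$ can be for a quadratic model interpolating at $m+1$ points, when the objective has an $L$-Lipschitz gradient.

Upper bounds in terms of the sample set geometry appear in [8, 18, 19]. Chen, Hare, and Roberts [6] treat the minimum norm (MN), minimum Frobenius norm (MFN), and quadratic generalized simplex derivative (QS) models together, without assuming bounded model Hessians. Their MN and MFN gradient error constants are at least $Lm\sqrt n/4$ on every sample set. For determined quadratic interpolation on a coordinate sample set, Chen and Xie [7, Prop. 2.4] later obtained $L(n+1+\sqrt n)$. The optimality results known to us concern other quantities, such as the poisedness constant of Powell's $2n+1$ points [17] and the Lebesgue constant of linear interpolation [13].

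We first improve the bounds of [6] on arbitrary poised sets. The MFN constant decreases by a factor of at least $\sqrt{mn}/8$. For the MN model no compact set is needed, and the gradient of the objective enters the constant only through an $\mathcal O(\Delta)$ term.

Our main result, Theorem 5.8, concerns the best possible constant. If the sample points are at mutual distance at least $\delta\Delta$, then the best constant attainable by an interpolation rule that is linear in the function values has order

$$
L\left(\sqrt{\frac mn}+\delta\Big(\sqrt n+\frac mn\Big)\right).
$$

This holds up to constant factors when $m/n^2$ or $\delta$ is bounded away from zero, and up to a factor $\log^2m$ in general. The MN and MFN models attain the upper bound on explicit sets. In particular, the optimal order for determined quadratic interpolation is $L\sqrt n$, which improves the order $Ln$ in [7]. This order cannot be reached with a bounded poisedness constant.

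We then show that linearity in the data is essential to these lower bounds. For $2n\le m\le(1-\varepsilon)n(n+3)/2$, there are sample sets on which an interpolant whose Hessian has least spectral norm has constant $C_\varepsilon L$, independent of $n$ and $m$.

Section 2 gives notation and definitions. Section 3 treats arbitrary poised sets, and Section 4 treats structured sets. Section 5 proves the lower bounds and the main theorem. Section 6 studies minimum spectral norm models, and Section 7 concludes.

## 2 Notation and Background

### 2.1 Notation

We write $[n]=\{1,\dots,n\}$, $e^i$ for the coordinate vectors, and $B(x;r)$ for closed Euclidean balls. The space $S_n$ of symmetric $n\times n$ matrices carries the Frobenius inner product, and $p_H(x):=\frac12x^\top Hx$.

The Euclidean and spectral norms are $\|\cdot\|$. The Frobenius and nuclear norms are $\|\cdot\|_F$ and $\|\cdot\|_*$. For matrices, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are induced norms. The Hilbert–Schmidt norm of a linear map between Euclidean spaces is $\|\cdot\|_{\rm HS}$. For a nonzero matrix $A$, $\Delta_A$ is its largest column norm and $\overline A:=A/\Delta_A$. The letters $c,C$ denote positive universal constants that may change from line to line.

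A sample set $Y=\{x^0,x^0+d^i:i\in[m]\}$ consists of $m+1$ distinct points. We put $D=[d^1\cdots d^m]$, $\Delta=\Delta_D$, and $N=\sqrt n\,\|\overline D^\dagger\|_1$. We call $Y$ *$\delta$-separated* if its points are at mutual distance at least $\delta\Delta$.

### 2.2 Quadratic models

A pair $(\alpha,H)\in\mathbb R^n\times S_n$ defines the model

$$
q(x)=f(x^0)+\alpha^\top(x-x^0)+p_H(x-x^0).
$$

**Definition 2.1.** Among the models that agree with $f$ on $Y$, an *MN model* minimizes $\|\alpha\|^2+\|H\|_F^2$, an *MFN model* minimizes $\|H\|_F$, and a *minimum spectral norm (MSN) model* minimizes $\|H\|$.

We call $Y$ *poised* if the MFN model exists and is unique for all data. This is equivalent to invertibility of

$$
F=\begin{bmatrix}P&\overline D^\top\\ \overline D&0\end{bmatrix},\qquad P_{ij}=\frac{((d^i)^\top d^j)^2}{4\Delta^4};
$$

see [8, Sec. 5.3].

**Definition 2.2** ([6, 11]). For $S=[s^1\cdots s^p]$, the *generalized simplex gradient* is

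$$
\nabla_{\rm s}f(x;S)=(S^\top)^\dagger\big(f(x+s^i)-f(x)\big)_{i\in[p]}.
$$

Given also $T_i\in\mathbb R^{n\times q_i}$, the *generalized simplex Hessian* $\nabla^2_{\rm s}f(x^0;S;T_{1:p})$ is $(S^\top)^\dagger$ times the matrix with rows $(\nabla_{\rm s}f(x^0+s^i;T_i)-\nabla_{\rm s}f(x^0;T_i))^\top$. In a *QS model*, $\alpha$ is a linear combination of such gradients and $H$ is the symmetric part of a linear combination of such Hessians. Together they use exactly the points of $Y$.

### 2.3 Fully linear constants

**Definition 2.3.** A model $q$ has *fully linear constant* $\kappa$ if, for all $x\in B(x^0;\Delta)$,

$$
|f(x)-q(x)|\le\kappa\Delta^2\quad\text{and}\quad\|\nabla f(x)-\nabla q(x)\|\le\kappa\Delta.
$$

**Definition 2.4.** A *linear interpolation rule* on $Y$ is a linear map $\mathcal Q$ that sends each function on $Y$ to a polynomial of degree at most two interpolating it. Its *worst-case constant* is

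$$
K(\mathcal Q)=\sup_f\ \max_{x\in B(x^0;\Delta)}\frac{|f(x)-\mathcal Qf(x)|}{\Delta^2},
$$

where $f$ ranges over functions with $1$-Lipschitz gradient and $\|\nabla f(x^0)\|\le\sqrt n\,\Delta$.

On a poised set, the MN and MFN models are linear interpolation rules. So is any QS formula with fixed coefficients that interpolates all data. Lower bounds on $K(\mathcal Q)$ are lower bounds on the fully linear constant. Because of the restriction on $\nabla f(x^0)$, they remain valid for small $\Delta$ when the gradient at $x^0$ is assumed bounded, as in the MN analysis of [6].

## 3 Fully linear error bounds

All our upper bounds use the following assumption.

**Assumption 3.1.** The function $f:\mathbb R^n\to\mathbb R$ has an $L$-Lipschitz gradient.

It implies the Taylor bound $|f(x+d)-f(x)-\nabla f(x)^\top d|\le\frac L2\|d\|^2$.

**Lemma 3.2.** *Suppose that Assumption 3.1 holds, $\|\alpha-\nabla f(x^0)\|\le a\Delta$, and $\|H\|\le b$. Then the model has fully linear constant $L+a+b$.*

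*Proof.* The gradient bound is the triangle inequality. Integrating it from $x^0$ gives the bound on values. ∎

### 3.1 Error bounds of MFN models

For poised $Y$, write

$$
\Phi=\|F^{-1}\|_\infty,\qquad F^{-1}=\begin{bmatrix}\Omega&\Xi^\top\\ \Xi&-\Upsilon\end{bmatrix}.
$$

The use of these blocks goes back to Powell [15]. The equation $FF^{-1}=I$ reads

$$
P\Omega+\overline D^\top\Xi=I,\quad P\Xi^\top=\overline D^\top\Upsilon,\quad\overline D\Omega=0,\quad\overline D\Xi^\top=I.\tag{1}
$$

Hence $\Omega P\Omega=\Omega$ and $\Xi P\Xi^\top=\Upsilon$. Define $\mathcal H(\lambda)=\frac1{2\Delta^2}\sum_i\lambda_id^i(d^i)^\top$. Since $\langle\mathcal H(\lambda),\mathcal H(\mu)\rangle=\lambda^\top P\mu$, we have

$$
\|\mathcal H(\Omega r)\|_F^2=r^\top\Omega r,\qquad\|\mathcal H(\Xi^\top z)\|_F^2=z^\top\Upsilon z.\tag{2}
$$

In particular, $\Upsilon$ is positive semidefinite.

**Theorem 3.3.** *Suppose that Assumption 3.1 holds and $Y$ is poised. Then $\|H_{\rm MFN}\|_F\le\frac L2\sqrt{m\Phi}$, and the MFN model has fully linear constant*

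$$
\kappa_{\rm MFN}=L\Big(1+\tfrac12\sqrt n\,\Phi+\tfrac12\sqrt{m\Phi}\Big).
$$

*Proof.* Let $g=\nabla f(x^0)$ and $b_i=(f(x^0+d^i)-f(x^0))/\Delta^2$. The optimality conditions are $H=\mathcal H(\lambda)$ and $F(\lambda;\alpha/\Delta)=(b;0)$. The Taylor bound gives $b=\overline D^\top g/\Delta+r$ with $\|r\|_\infty\le L/2$. By (1),

$$
\alpha_{\rm MFN}=g+\Delta\Xi r,\qquad H_{\rm MFN}=\mathcal H(\Omega r).
$$

Now $\|\Xi r\|\le\frac L2\sqrt n\,\Phi$ and $r^\top\Omega r\le\frac{L^2}4m\Phi$. Apply (2) and Lemma 3.2. ∎

**Remark 3.4.** The gradient error constant in [6, Sec. 3.1] is $\kappa'=(N+1)L+(N+3)b'$, where $b'=Lm\Phi/4$. The identities $\overline D\,\overline D^\dagger=I$ and $\Xi\overline D^\top=I$ give $N\ge\sqrt n$ and $\Phi\ge1$. Therefore

$$
\kappa_{\rm MFN}\le L+\frac{4b'}{\sqrt m}\le\min\Big\{1,\frac8{\sqrt{mn}}\Big\}\,\kappa'.
$$

### 3.2 Error bounds of MN models

**Theorem 3.5.** *Suppose that Assumption 3.1 holds and $Y$ is poised. Let $\omega=\|\Upsilon\|^{1/2}$ and $\theta=\min\{\frac12,\omega\Delta\}$. Then $\omega\le N/2$, and the MN model has fully linear constant*

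$$
\kappa_{\rm MN}=\kappa_{\rm MFN}+\theta\Big((1+\omega)\|\nabla f(x^0)\|+\tfrac L2\sqrt n\,\Phi\Delta\Big).
$$

*Proof.* With $g$ and $b$ as above, the optimality conditions are now $H=\mathcal H(\lambda)$ and $F(\lambda;\alpha/\Delta)=(b;\Delta\alpha)$. Multiplying by $F^{-1}$ gives

$$
\alpha_{\rm MN}=(I+\Delta^2\Upsilon)^{-1}\alpha_{\rm MFN},\qquad H_{\rm MN}=H_{\rm MFN}+\Delta\,\mathcal H(\Xi^\top\alpha_{\rm MN}).\tag{3}
$$

The eigenvalues of $\Delta\Upsilon^{1/2}(I+\Delta^2\Upsilon)^{-1}$ have the form $t/(1+t^2)$ with $0\le t\le\omega\Delta$, so they are at most $\theta$. By (2) and (3),

$$
\|\alpha_{\rm MN}-g\|\le\|\alpha_{\rm MFN}-g\|+\theta\omega\Delta\|g\|,\qquad\|H_{\rm MN}-H_{\rm MFN}\|_F\le\theta\|\alpha_{\rm MFN}\|.
$$

The constant follows from $\|\alpha_{\rm MFN}-g\|\le\frac L2\sqrt n\,\Phi\Delta$, Theorem 3.3, and Lemma 3.2.

For a unit vector $z$, let $\lambda=\overline D^\dagger z$, so that $\|\lambda\|_1\le N$. Then (1) and (2) give

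$$
z^\top\Upsilon z=\langle\mathcal H(\lambda),\mathcal H(\Xi^\top z)\rangle\le\tfrac12\|\lambda\|_1\sqrt{z^\top\Upsilon z}.
$$

Thus $\omega\le N/2$. ∎

**Remark 3.6.** In [6, Sec. 3.2], $x^0$ lies in a compact set and the gradient error constant is $(N+1)L+(N+3)\sqrt{a'^2+b'^2}$, where $a'\ge\|\nabla f(x^0)\|+\kappa'\Delta$. Theorem 3.5 gives at most $L+4b'/\sqrt m+\theta(1+N/2)a'$. Some dependence on $\nabla f(x^0)$ is necessary unless the MN and MFN rules coincide. Indeed, if $\Upsilon\ne0$, then (3) shows that the MN model fails to reproduce some linear function, for which $L=0$.

### 3.3 Error bounds of QS models

For a generalized simplex Hessian, put $t_i=\sqrt{q_i}\,\|\overline{T_i}^\dagger\|$ and

$$
\mu(S,T_{1:p})=\|\overline S^\dagger\|\Big(\sum_{i=1}^p\min\big\{t_i,\ 1+t_i\Delta_{T_i}/\Delta_S\big\}^2\Big)^{1/2}.
$$

The Hessian bound in [6, Sec. 3.3] has $t_i$ in place of the minimum.

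**Theorem 3.7.** *Suppose that Assumption 3.1 holds and $D$ has full row rank. Consider a QS model that interpolates $f$ on $Y$, with Hessian formed from $\sum_k\beta_k\nabla^2_{\rm s}f(x^0;S^k;T^k_{1:p_k})$. Let $b=L\sum_k|\beta_k|\,\mu(S^k,T^k_{1:p_k})$. Then $\|H\|\le b$, and the model has fully linear constant $(L+b)(1+N/2)$.*

*Proof.* Consider the row $\nabla_{\rm s}f(x^0+s^i;T_i)-\nabla_{\rm s}f(x^0;T_i)$. As in [6], each mixed difference in it is at most $L\Delta_S\Delta_{T_i}$ in absolute value, so its norm is at most $Lt_i\Delta_S$. The Taylor bound also gives

$$
\|\nabla_{\rm s}f(x;T_i)-T_iT_i^\dagger\nabla f(x)\|\le\tfrac L2t_i\Delta_{T_i}
$$

for every $x$. Hence the norm of the row is also at most $L\Delta_S+Lt_i\Delta_{T_i}$. Summing squares over the rows and using the triangle inequality over $k$ yields $\|H\|\le b$.

Interpolation gives $\|D^\top(\alpha-\nabla f(x^0))\|_\infty\le(L+b)\Delta^2/2$. Thus $\|\alpha-\nabla f(x^0)\|\le(L+b)N\Delta/2$, and Lemma 3.2 applies. ∎

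## 4 Fully linear error bounds with structured $Y$

Steps of length $\Delta/\sqrt n$ are known to remove the dimension from the error of a finite-difference gradient [4, Sec. 2.2]. A Hessian bound under Assumption 3.1 is scale invariant, so shortening all steps does not improve it. Instead, we pair a long step with many short ones, so that an entire row of the Hessian is close to one difference of gradients.

**Assumption 4.1.** There are $\sigma,\tau\in(0,\infty)^n$ and a set $E$ of ordered pairs of distinct indices, containing no pair together with its reverse, such that

$$
Y=\{x^0,\ x^0-\sigma_ie^i,\ x^0+\tau_ie^i:i\in[n]\}\cup\{x^0-\sigma_ie^i+\tau_je^j:(i,j)\in E\}.
$$

**Theorem 4.2.** *Suppose that Assumptions 3.1 and 4.1 hold. Define*

$$
k=\max_j|\{i:(i,j)\in E\}|,\qquad\eta=\max_i\frac1{\sigma_i}\Big(\sum_{j:(i,j)\in E}\tau_j^2\Big)^{1/2}.
$$

*Then $Y$ is poised, and the MN and MFN models coincide and have fully linear constant*

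$$
L\Big(2+\frac{\|\tau\|}\Delta+2\sqrt k\,(1+\eta)\Big).
$$

*If $\sigma=\tau$, this common model is also a QS model.*

*Proof.* Take $x^0=0$. The three values on the $j$-th axis determine $\alpha_j$ and $H_{jj}$. The remaining interpolation conditions are

$$
H_{ij}=-\frac{f(-\sigma_ie^i+\tau_je^j)-f(-\sigma_ie^i)-f(\tau_je^j)+f(0)}{\sigma_i\tau_j},\qquad(i,j)\in E.
$$

Both models set all unconstrained entries to zero. Thus $Y$ is poised and the models coincide.

By Rolle's theorem, the derivatives of $f$ and $q$ along the $j$-th axis agree at two distinct points. This gives the first inequality below. Interpolation at $\tau_je^j$ and the Taylor bound then give the second:

$$
|H_{jj}|\le L,\qquad|\alpha_j-\partial_jf(0)|\le L\tau_j.\tag{4}
$$

Let $M$ have entries $H_{ij}$ on $E$ and zeros elsewhere. The Taylor bound gives

$$
\Big|M_{ij}-\frac{\partial_jf(0)-\partial_jf(-\sigma_ie^i)}{\sigma_i}\Big|\le\frac{L\tau_j}{\sigma_i},\qquad(i,j)\in E.
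$$

Every row of $M$ therefore has norm at most $L(1+\eta)$. By Cauchy–Schwarz,

$$
\|Mx\|^2\le L^2(1+\eta)^2\sum_{(i,j)\in E}x_j^2\le kL^2(1+\eta)^2\|x\|^2.
$$

Hence $\|H\|\le L+2\sqrt k\,L(1+\eta)$, and Lemma 3.2 gives the constant.

Suppose that $\sigma=\tau$, and let $S=\operatorname{Diag}(\sigma)$. Then $\alpha=\frac12(\nabla_{\rm s}f(0;S)+\nabla_{\rm s}f(0;-S))$. For $i=j$ or $(i,j)\in E$, we have $\nabla_{\rm s}^2f(0;[-\sigma_ie^i];[\sigma_je^j])=H_{ij}e^i(e^j)^\top$. Exchanging the two directions gives the transpose, so $H$ is a sum of generalized simplex Hessians. ∎

**Corollary 4.3.** *Suppose that Assumption 3.1 holds and $2n\le m\le n(n+3)/2$. For any $x^0$ and $\Delta>0$, the following poised sets of $m+1$ points exist.*

*(a) For each $h\in(0,1]$, an $(h/\sqrt2)$-separated set on which the MN and MFN models have fully linear constant*

$$
L\Big(2+2\sqrt{m/n}+h\big(\sqrt n+2m/n\big)\Big).
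$$

*For $h=1$, the model is also a QS model.*

*(b) A set on which the MN model, the MFN model, and a QS model coincide and have fully linear constant $L(4+5\sqrt{m/n})$.*

*Proof.* List the pairs $(i,i+1)$ for $i\in[n]$, then $(i,i+2)$ for $i\in[n]$, and so on, with indices modulo $n$. This is the ordering used in NEWUOA [16]. The first $n(n-1)/2$ entries represent each unordered pair once. Let $E$ consist of the first $m-2n$ entries. Each index occurs at most $m/n$ times in each position.

For (a), take $\sigma_i=1$ and $\tau_i=h$. Then $k\le m/n$, $\eta\le h\sqrt{m/n}$, and $1\le\Delta\le\sqrt2$. Distinct points differ by at least $h$ in some coordinate.

For (b), reorder each pair so that $i<j$, and take $\sigma_i=\tau_i=2^{-i}$. Then $k\le2m/n$, $\eta\le1/\sqrt3$, and $\|\tau\|/\Delta\le2/\sqrt3$.

In both cases, dilate to the required radius and apply Theorem 4.2. ∎

## 5 Lower bounds and optimal constants

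Throughout this section, $m\ge2$, $\mathcal Q$ is a linear interpolation rule on $Y$, and $K=K(\mathcal Q)<\infty$. Replacing $f(x)$ by $f(x^0+\Delta x)/\Delta^2$, we may assume $x^0=0$ and $\Delta=1$.

### 5.1 Preliminary lemmas

Our test functions come from the zero-gradient case of Wells' extension theorem.

**Lemma 5.1** ([20]; see also [2, Thm. 3.4]). *Let $X\subseteq\mathbb R^n$ and $M>0$. Suppose that $a:X\to\mathbb R$ satisfies $|a(y)-a(z)|\le\frac M4\|y-z\|^2$ for all $y,z\in X$. Then some $f$ with $M$-Lipschitz gradient on $\mathbb R^n$ satisfies $f=a$ and $\nabla f=0$ on $X$.*

For a finite nonempty set $Z$ and $\gamma>0$, the lemma provides a cutoff $\varphi_{Z,\gamma}$ equal to $1$ where $\operatorname{dist}(x,Z)\le\gamma/4$ and to $0$ where $\operatorname{dist}(x,Z)\ge\gamma/3$. Its gradient is $576\gamma^{-2}$-Lipschitz. Every remaining point is within $\gamma/12$ of the first region, so

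$$
|\varphi_{Z,\gamma}|\le C,\qquad\|\nabla\varphi_{Z,\gamma}\|\le C/\gamma,\qquad\|\nabla^2\varphi_{Z,\gamma}\|\le C/\gamma^2\ \text{ a.e.}\tag{5}
$$

We will use that a locally Lipschitz gradient is $M$-Lipschitz if the Hessian has norm at most $M$ almost everywhere.

**Lemma 5.2.** *We have $K\ge1/64$. If $f$ has $1$-Lipschitz gradient, $f(0)=0$, and $\nabla f(0)=0$, then $\|\nabla\mathcal Qf(0)\|$ and $\|\nabla^2\mathcal Qf\|$ are at most $66K$.*

*Proof.* Since all data can be interpolated, $|Y|\le(n+1)(n+2)/2<4^n$. Comparing volumes gives $x\in B(0;1)$ at distance at least $1/4$ from $Y$. By Lemma 5.1, some function with $1$-Lipschitz gradient vanishes on $Y$ together with its gradient and equals $1/64$ at $x$. Its model is zero, so $K\ge1/64$.

For the second claim, $|\mathcal Qf|\le K+\frac12\le33K$ on $B(0;1)$ and $\mathcal Qf(0)=0$. Take the odd and even parts of $\mathcal Qf$. ∎

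Define the linear map $\mathcal Tf=\nabla^2\mathcal Q\big(f-f(0)-\nabla f(0)^\top x\big)$. Then

$$
\|\mathcal Tf\|\le66K\operatorname{Lip}(\nabla f),\qquad f-p_{\mathcal Tf}\ \text{agrees on }Y\text{ with an affine function}.\tag{6}
$$

The following averaging argument, and the trace estimates and change of weights that use it, are adapted from the theory of summing operators [14].

**Lemma 5.3.** *Let $\mathcal B_a$ be finitely many linear maps from Euclidean spaces to $S_n$. Suppose that $\|\sum_a\mathcal B_av_a\|\le\kappa$ whenever all $\|v_a\|\le1$. Then every matrix $S$ with $n$ rows satisfies*

$$
\sum_a\|v\mapsto(\mathcal B_av)S\|_{\rm HS}\le\frac\pi2\,\kappa\sqrt n\,\|S\|_F.
$$

*In particular, $\sum_a\|\mathcal B_a\|_{\rm HS}\le\frac\pi2\kappa n$.*

*Proof.* Let $\xi,\zeta$ be independent standard Gaussian vectors. Every matrix $A$ satisfies $\mathbb E\|A\xi\|\ge\sqrt{2/\pi}\,\|A\|_F$. This follows from the singular value decomposition and the inequality $(\sum_iw_i\xi_i^2)^{1/2}\ge\sum_iw_i|\xi_i|$ for probability vectors $w$.

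Let $\beta_a(\xi,\zeta)$ be the functional $v\mapsto\xi^\top(\mathcal B_av)S\zeta$. The hypothesis gives $\sum_a\|\beta_a(\xi,\zeta)\|\le\kappa\|\xi\|\|S\zeta\|$. Take expectations, applying the preceding estimate first in $\xi$ and then in $\zeta$. ∎

### 5.2 Separated sample sets

**Theorem 5.4.** *If $Y$ is $\delta$-separated, then*

$$
K\ge c\max\Big\{\frac{\delta m}n,\ \delta^2\sqrt n,\ \delta\sqrt{\frac n{\log(m+1)}}\Big\}.
$$

*Proof.* We may assume $0<\delta\le1$. For $i\in[m]$, let $\ell_i(x)=\alpha_i^\top x+p_{H_i}(x)$ be the model of the indicator of $d^i$. Let $r_i\ge\delta$ be the distance from $d^i$ to the rest of $Y$. The polynomial $\ell_i$ falls from $1$ to $0$ along a segment of length $r_i$ in the unit ball, so

$$
r_i(\|\alpha_i\|+\|H_i\|)\ge1.\tag{7}
$$

For any $|t_i|\le1$, the data $a(0)=0$ and $a(d^i)=t_ir_i^2/8$ satisfy Lemma 5.1 with $M=1$. By Lemma 5.2, both $\sum_it_ir_i^2\alpha_i$ and $\sum_it_ir_i^2H_i$ have norm at most $CK$. The first bound implies $\sum_ir_i^2|\alpha_i^\top\xi|\le CK\|\xi\|$ for all $\xi$. Averaging over Gaussian $\xi$, and applying Lemma 5.3 to the second bound, we get

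$$
\sum_ir_i^2\|\alpha_i\|\le CK\sqrt n,\qquad\sum_ir_i^2\|H_i\|_F\le CKn.
$$

Together with (7), these give $\delta m\le\sum_ir_i\le CKn$.

Next, let $A=\sum_i\alpha_i(d^i)^\top$. The model of $g^\top x$ has gradient $Ag$ at $0$. Taking $\|g\|=\sqrt n$ and the odd part of the error gives $\sqrt n\,\|I-A\|\le K$. Thus either $K\ge\sqrt n/2$, or

$$
\frac n2\le\operatorname{tr}A\le\sum_i\|\alpha_i\|\le\frac{CK\sqrt n}{\delta^2}.
$$

This proves the second estimate.

Finally, let $\lambda=2\sqrt{\log(m+1)/n}$ and choose $u$ uniformly from $\{\pm n^{-1/2}\}^n$. By Hoeffding's inequality, a given pair $y,z\in Y$ violates $|u^\top(y-z)|\le\lambda\|y-z\|$ with probability at most $2(m+1)^{-2}$. Fix $u$ for which no pair violates it, and put $g=\delta u/(4\lambda)$.

The data $a(y)=g^\top y$ satisfy Lemma 5.1 with $M=1$. Let $f_0$ be their extension. Then $f=g^\top x-f_0$ vanishes on $Y$, has $\|\nabla f(0)\|=\|g\|\le\sqrt n$, and satisfies $f(u)\ge\|g\|-\frac12$. Hence $\|g\|\le K+\frac12\le33K$. ∎

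**Remark 5.5.** Suppose that $Y$ is $\Lambda$-poised, in the sense that the Lagrange polynomials $\ell_i$ are bounded in absolute value by $\Lambda$ on the ball. Then $\|\alpha_i\|\le\Lambda$ and $\|H_i\|\le2\Lambda$, so (7) shows that $Y$ is $1/(3\Lambda)$-separated. Hence $K\ge cm/(n\Lambda)$. Reaching the order $\sqrt{m/n}$ therefore requires $\Lambda$ to be at least of order $\sqrt{m/n}$.

### 5.3 Arbitrary sample sets

Without separation, the values at individual points can be varied only slightly. We therefore vary the test function on clusters of points. The first bound is sharp when $m$ is proportional to $n^2$. Its clusters are built by a variant of ball growing [1].

**Theorem 5.6.** *For every $Y$, we have $K\ge cm/n^{3/2}$.*

*Proof.* Put $s=4(n+1)$. If $m+1<s$, Lemma 5.2 suffices. Otherwise, for $y\in Y$, let $R(y)>0$ be the least radius with $|Y\cap B(y;R(y))|\ge s$.

*Centers.* Examine the points in increasing order of $R$, and keep $y$ if $B(y;R(y))$ misses the balls of all points already kept. The kept set $X$ has $|X|\le(m+1)/s$. Each $y\in Y$ is within $2R(y)$ of some $z(y)\in X$.

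*Clusters.* For $j\ge0$, define

$$
\gamma_j(y)=\frac{R(y)}8\Big(\frac{2^j}s\Big)^{1/4},\qquad r_j(y)=\sum_{0\le i<j}\gamma_i(y).
$$

Summing the geometric series gives $r_{j+1}(y)<R(y)$ whenever $2^j\le s$.

Start with $Y'=Y$. For $y\in Y'$, let $j(y)$ be the least $j\ge0$ such that $|Y'\cap B(y;r_{j+1}(y))|<2^{j+1}$. The largest $j$ with $2^j\le s$ has this property, so $2^{j(y)}\le s$. At step $a$, choose $y\in Y'$ maximizing $\gamma_{j(y)}(y)$, write $j=j(y)$, and set

$$
Z_a=Y'\cap B(y;r_j(y)),\quad\gamma_a=\gamma_j(y),\quad R_a=R(y),\quad z_a=z(y).
$$

Delete $B(y;r_{j+1}(y))$ from $Y'$, recompute the indices $j(\cdot)$, and repeat until $Y'$ is empty.

By minimality of $j$, we have $2^j\le|Z_a|<2^{j+1}$, and step $a$ deletes fewer than $2|Z_a|$ points. Thus $Z=\bigcup_aZ_a$ satisfies

$$
|Z|\ge\frac{m+1}2,\qquad\Big(\frac{R_a}{\gamma_a}\Big)^2\le C\sqrt{\frac s{|Z_a|}}.
$$

Deleting points cannot increase any $j(y)$, so the numbers $\gamma_a$ are nonincreasing. Every point surviving step $a$ is farther than $\gamma_a$ from $Z_a$. Hence $\operatorname{dist}(Z_a,Z_b)>\max\{\gamma_a,\gamma_b\}$ for $a\ne b$, and the cutoffs $\varphi_a=\varphi_{Z_a,\gamma_a}$ have disjoint supports.

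*Test functions.* For $H\in S_n$, put

$$
f_{a,H}(x)=\varphi_a(x)\,p_H(x-z_a),\qquad\mathcal B_aH=\mathcal Tf_{a,H}.
$$

On the support of $\varphi_a$ we have $\|x-z_a\|\le3R_a$. By (5), the Hessian of $f_{a,H}$ has norm at most $C(R_a/\gamma_a)^2\|H\|$ almost everywhere. Disjointness and (6) give

$$
\Big\|\sum_a\sqrt{|Z_a|/s}\;\mathcal B_aH_a\Big\|\le CK\qquad\text{whenever all }\|H_a\|_F\le1.
$$

Lemma 5.3 now yields

$$
\sum_a\sqrt{|Z_a|}\,\|\mathcal B_a\|_{\rm HS}\le CKn\sqrt s.\tag{8}
$$

*Trace estimate.* For $z\in X$, call $\bigcup\{Z_a:z_a=z\}$ the group of $z$. Let $\mathcal V\subseteq\mathbb R^Z$ consist of the functions that agree with an affine function on each group. Then $\dim\mathcal V\le(n+1)|X|\le(m+1)/4$.

Let $\pi:S_n\to\mathbb R^Z/\mathcal V$ send $H$ to the class of $p_H|_Z$. This map is onto because all data can be interpolated. The orthogonal projection $\Pi$ onto $(\ker\pi)^\perp$ therefore has rank at least $(m+1)/4$.

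By (6), $\pi\mathcal B_aH$ is the class of $f_{a,H}|_Z$, which is supported on $Z_a$. Since $\Pi$ and $\pi$ have the same kernel, $\operatorname{rank}(\Pi\mathcal B_a)\le|Z_a|$. On the group of $z$, the sum $\sum_af_{a,H}$ equals $p_H(\cdot-z)$, which differs from $p_H$ by an affine function. Hence $\Pi\sum_a\mathcal B_a=\Pi$, and

$$
\frac{m+1}4\le\operatorname{tr}\Pi=\sum_a\operatorname{tr}(\Pi\mathcal B_a)\le\sum_a\sqrt{|Z_a|}\,\|\mathcal B_a\|_{\rm HS}.
$$

Combine this with (8). ∎

For smaller $m$ we use clusters at all scales. Recall that an ultrametric is a metric satisfying $\rho(x,z)\le\max\{\rho(x,y),\rho(y,z)\}$. Mendel and Naor [12, Thm. 1.1] proved that, for $\varepsilon\in(0,1)$, every metric space with $M$ points has a subset of at least $M^{1-\varepsilon}$ points that is equivalent to an ultrametric with distortion at most $128/\varepsilon$.

**Theorem 5.7.** *For every $Y$, we have $K\ge c\sqrt{m/n}\,/\log^2m$.*

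*Proof.* By Lemma 5.2, we may assume $m\ge6n$. Put $\Gamma=128\log_2(m+1)$. The theorem of Mendel and Naor gives $Z\subseteq Y$ with $|Z|\ge(m+1)/2$ and an ultrametric $\rho$ on $Z$ such that

$$
\rho(y,z)\le\|y-z\|\le\Gamma\rho(y,z).
$$

*Clusters.* For each integer $k$, the relation $\rho\le2^k$ partitions $Z$. Its classes have Euclidean diameter at most $\Gamma2^k$ and mutual distances greater than $2^k$. Choose $k_0<k_1$ so that the classes at level $k_0$ are singletons and $Z$ is the only class at level $k_1$.

A *node* $a=(k,Z_a)$ is a class at a level $k_0\le k\le k_1$. Choose $z_a\in Z_a$ for each node. If $k<k_1$, let $a'$ be the node at level $k+1$ whose class contains $Z_a$. From now on, $a$ and $b$ range over nodes below level $k_1$.

Put $\varphi_a=\varphi_{Z_a,2^k}$. This function is locally constant outside the shell

$$
A_a=\{x:2^k/4\le\operatorname{dist}(x,Z_a)\le2^k/3\}.
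$$

Shells at the same level are disjoint. On $A_a$ we have $\operatorname{dist}(x,Z)=\operatorname{dist}(x,Z_a)$, so shells at different levels are also disjoint.

*Test functions.* For $v\in\mathbb R^n$, define

$$
f_{a,v}(x)=\Gamma2^{k+1}\varphi_a(x)\,v^\top\Big(x-\frac{z_a+z_{a'}}2\Big),\qquad\mathcal B_av=\mathcal Tf_{a,v}.
$$

The function $f_{a,v}$ is locally affine outside $A_a$. On $A_a$, the vector in parentheses has norm at most $3\Gamma2^k$, so (5) bounds the Hessian by $C\Gamma^2\|v\|$ almost everywhere. By disjointness and (6),

$$
\Big\|\sum_a\mathcal B_av_a\Big\|\le CK\Gamma^2\qquad\text{whenever all }\|v_a\|\le1.\tag{9}
$$

*An operator with many fixed vectors.* Let $s_a=(z_a-z_{a'})/(\Gamma2^{k+1})$, so that $\|s_a\|\le1$. For $H\in S_n$, the function $f_{a,Hs_a}$ vanishes on $Z\setminus Z_a$, and

$$
f_{a,Hs_a}(y)=p_H(y-z_{a'})-p_H(y-z_a),\qquad y\in Z_a.
$$

Summing over the nodes containing $y$ telescopes to $p_H(y-z_*)$, where $z_*$ is the point chosen at level $k_1$.

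Define $\mathcal AH=(Hs_a)_a$ and $\mathcal B(v_a)_a=\sum_a\mathcal B_av_a$. Let $\pi$ now send $H$ to the class of $p_H|_Z$ modulo affine functions. The telescoping identity and (6) give $\pi\mathcal B\mathcal A=\pi$. Since $\pi$ is onto, the range of $\mathcal B\mathcal A-I$ has codimension at least $|Z|-n-1\ge m/4$. Thus $1$ is an eigenvalue of $\mathcal B\mathcal A$, and hence of $\mathcal A\mathcal B$, with multiplicity at least $m/4$.

*Counting eigenvalues.* The $(b,a)$ block of $\mathcal A\mathcal B$ is $v\mapsto(\mathcal B_av)s_b$. For a probability vector $w$ on the nodes, let $S_w$ have columns $\sqrt{w_b}\,s_b$, and put

$$
\beta_a(w)=\|v\mapsto(\mathcal B_av)S_w\|_{\rm HS}.
$$

Since $\|S_w\|_F\le1$, Lemma 5.3 and (9) give $\sum_a\beta_a(w)\le CK\Gamma^2\sqrt n$ for every $w$.

If all $w_a>0$, multiplying each $(b,a)$ block by $\sqrt{w_b/w_a}$ is a similarity transformation. By Schur's inequality, the sum of the squared moduli of the eigenvalues is at most the squared Frobenius norm. Therefore

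$$
\frac m4\le\sum_a\frac{\beta_a(w)^2}{w_a}.
$$

For $\epsilon>0$, Brouwer's fixed point theorem gives a probability vector with $w_a=(\beta_a(w)+\epsilon)/\sum_b(\beta_b(w)+\epsilon)$. For this vector, the right-hand side is at most $\big(\sum_a\beta_a(w)\big)\sum_b(\beta_b(w)+\epsilon)$. Letting $\epsilon\to0$ gives $m\le CK^2\Gamma^4n$. ∎

### 5.4 The optimal constant

Let $K^*(n,m,\delta)$ be the infimum of $K(\mathcal Q)$ over all $\delta$-separated sets of $m+1$ points in $\mathbb R^n$ and all linear interpolation rules on them. The case $\delta=0$ places no restriction on the geometry.

**Theorem 5.8.** *Let $2n\le m\le n(n+3)/2$ and $0\le\delta\le1/2$, and put*

$$
\Psi=\sqrt{\frac mn}+\delta\Big(\sqrt n+\frac mn\Big).
$$

*Then*

$$
c\max\Big\{\frac1{\log^2m},\ \frac{\sqrt m}n,\ \delta\Big\}\,\Psi\ \le\ K^*(n,m,\delta)\ \le\ C\Psi.
$$

*Moreover, on an explicit $\delta$-separated set, the MN and MFN models have fully linear constant $CL\Psi$ for every $f$ satisfying Assumption 3.1. For $\delta\in\{0,1/2\}$, the set can be chosen so that this model is also a QS model.*

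*Proof.* For the upper bounds, use Corollary 4.3(a) with $h=\max\{\sqrt2\,\delta,n^{-1/2}\}$, and note that $m\le2n^2$. For the QS statement, use part (b) when $\delta=0$ and part (a) with $h=1$ when $\delta=1/2$.

Theorems 5.4 and 5.7 give $K\ge c\Psi/\log^2m$. Since $\sqrt{m/n}\le m/n$, we also have

$$
\frac{\sqrt m}n\Psi\le\frac m{n^{3/2}}+\frac{3\delta m}n,\qquad\delta\Psi\le\delta^2\sqrt n+\frac{2\delta m}n.
$$

Both right-hand sides are at most $CK$ by Theorems 5.4 and 5.6. ∎

**Remark 5.9.** When $m=n(n+3)/2$, the interpolant on a poised set is unique and hence linear in the data. The best fully linear constant for determined quadratic interpolation therefore has exact order $L\sqrt n$. By Remark 5.5, sets with bounded $\Lambda$ cannot do better than order $Ln$.

## 6 Dimension-free error bounds of MSN models

An MSN model need not be linear in the data, so Section 5 does not restrict it. Nonlinear models minimizing an $\ell_1$ norm were used in [3] to exploit sparse Hessians. Here we assume nothing beyond Assumption 3.1.

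We again estimate differences of gradients, but now only within suitably chosen subspaces. Property (10) below is a quantitative real analogue of the subspace designs of Guruswami and Xing [10].

**Lemma 6.1.** *For each $\eta\in(0,1)$, there are $n_\eta$ and $C_\eta\ge1$ with the following property. For all integers $n\ge n_\eta$ and $r\in[\eta n,n]$, there are subspaces $W_1,\dots,W_n\subseteq\mathbb R^n$ of codimension at most $r$ such that*

$$
\sum_i\|w_i\|\le C_\eta\,\big\|[w_1\cdots w_n]\big\|_*\qquad\text{for all }w_i\in W_i.
$$

*Proof.* We use the following bounds [9, Thm. II.13]. For a standard Gaussian $p\times d$ matrix with $p\ge d$, each of the events $s_{\max}\ge\sqrt p+\sqrt d+t$ and $s_{\min}\le\sqrt p-\sqrt d-t$ has probability at most $e^{-t^2/2}$. Here $s_{\max}$ and $s_{\min}$ are the extreme singular values.

Let $G_1,\dots,G_n$ be independent standard Gaussian $r\times n$ matrices, and put $W_i=\ker G_i$. With probability at least $1-ne^{-n/2}$, all $\|G_i\|\le3\sqrt n$. Set $\vartheta=\sqrt\eta/24$ and $A=\lceil64\eta^{-1}\log(6/\vartheta)\rceil$.

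For $1\le d\le r/4$, the set of $n\times d$ matrices with orthonormal columns has a $\vartheta$-net in the spectral norm of size at most $(3/\vartheta)^{nd}$. For fixed $U$ in this net, the events $s_{\min}(G_iU)\le\sqrt r/4$ are independent, and each has probability at most $e^{-r/32}$. For large $n$, we have $ne^{-r/32}\le e^{-\eta n/64}$. The probability that at least $Ad$ of these events occur for some $U$ in the net is then at most

$$
(3/\vartheta)^{nd}\big(ne^{-r/32}\big)^{Ad}\le2^{-nd}.
$$

For large $n$, we can therefore fix matrices for which all $\|G_i\|\le3\sqrt n$ and this happens for no $d$.

Let $U$ be any matrix with $d\le r/4$ orthonormal columns. Approximation by the net gives $s_{\min}(G_iU)\ge\sqrt r/8$ for all but at most $Ad$ indices. For each remaining index, decompose $w\in W_i$ as $u+u'$, where $u$ is its projection onto $\operatorname{col}(U)$. Since $G_iu=-G_iu'$, we have $\|u\|\le\|u'\|/\vartheta$. Thus, for all but at most $Ad$ indices,

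$$
\|w\|^2\le(1+\vartheta^{-2})\operatorname{dist}(w,\operatorname{col}(U))^2\qquad\text{for all }w\in W_i.\tag{10}
$$

This statement is trivial for $d=0$. It also holds for $d>r/4$, because then $Ad\ge n$.

Let $s_j$ be the singular values of $[w_1\cdots w_n]$. For $t>0$, apply (10) to the $d$ left singular vectors with $s_j>t$. With $C_\eta=\max\{A,1+\vartheta^{-2}\}$, we get

$$
\sum_i\min\{\|w_i\|^2,t^2\}\le Adt^2+(1+\vartheta^{-2})\sum_{s_j\le t}s_j^2\le C_\eta\sum_j\min\{s_j^2,t^2\}.
$$

Integrate, using $\int_0^\infty\min\{s^2,t^2\}\,t^{-2}\,dt=2s$. ∎

**Theorem 6.2.** *For each $\varepsilon\in(0,1)$ there is $C_\varepsilon$ with the following property. Let $2n\le m\le(1-\varepsilon)n(n+3)/2$, $x^0\in\mathbb R^n$, and $\Delta>0$. There is a poised set of $m+1$ points, with center $x^0$ and radius $\Delta$, on which every MSN model of every $f$ satisfying Assumption 3.1 has fully linear constant $C_\varepsilon L$.*

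*Proof.* MSN models commute with translations and dilations, so we may take $x^0=0$ and choose the radius freely. On the sets of Corollary 4.3, the data determine $\alpha$, and the MSN Hessian has no larger spectral norm than the MFN Hessian. The bounds there hold for MSN models too, so we may assume that $n$ is large in terms of $\varepsilon$.

*The sample set.* Put $\eta=\varepsilon/8$ and $r=\lfloor\varepsilon n/4\rfloor\ge\eta n$, and take $W_i$ from Lemma 6.1. Split $[n]$ into $\nu\le\lceil1/\eta\rceil$ consecutive blocks of length at most $r$. Let $V_i$ consist of the vectors in $W_i$ supported on blocks after the one containing $i$. Then $\dim V_i\ge n-i-2r$, so

$$
\sum_i\dim V_i\ge\frac{n(n-1)}2-2rn\ge m-2n.
$$

Pass to subspaces whose dimensions sum to exactly $m-2n$, and choose an orthonormal basis $O_i$ of each $V_i$. With $h=1/(2\nu C_\eta\sqrt n)$, define

$$
Y=\{0,\ -e^i,\ he^i:i\in[n]\}\cup\{-e^i+hv:i\in[n],\ v\in O_i\}.
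$$

*The interpolation conditions.* The axis points determine $\alpha$ and the diagonal part $H_0$ of the Hessian. By (4), $\|H_0\|\le L$ and $\|\alpha-\nabla f(0)\|\le Lh\sqrt n$. Write the Hessian as $H_0+H_1$, where $H_1$ has zero diagonal. Since each $v\in O_i$ is orthogonal to $e^i$, the remaining conditions are $\mathcal M(H_1)_i=b_i$, where

$$
\mathcal M(H_1)_i=\sum_{v\in O_i}\Big(-v^\top H_1e^i+\frac h2v^\top H_1v\Big)v,
$$

$$
b_i=\sum_{v\in O_i}\Big(\frac{f(-e^i+hv)-f(-e^i)}h-\alpha^\top v-\frac h2v^\top H_0v\Big)v.
$$

Each coefficient of $b_i$ is within $Lh$ of $v^\top(\nabla f(-e^i)-\alpha)$. Hence $\|b_i\|\le L+2Lh\sqrt n\le3L$.

*A bounded solution.* Take any $w_i\in V_i$ and put $W=[w_1\cdots w_n]$. Choose $X$ with $\|X\|\le1$ and $\langle X,W\rangle=\|W\|_*$. Let $X'$ be its strictly block lower triangular part. This is a sum of at most $\nu$ submatrices of $X$, so $\|X'\|\le\nu$.

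The matrix $H_1=-(X'+X'^\top)/(2\nu)$ is symmetric, has zero diagonal, and has norm at most $1$. Since $W$ is strictly block lower triangular, Lemma 6.1 gives

$$
\sum_iw_i^\top\mathcal M(H_1)_i\ge\frac{\|W\|_*}{2\nu}-\frac{h\sqrt n}2\sum_i\|w_i\|\ge\frac1{4\nu C_\eta}\sum_i\|w_i\|.
$$

Consider the image under $\mathcal M$ of the symmetric zero-diagonal matrices of norm at most $1$. It is compact and convex. By the last inequality and the separation theorem, it contains every tuple $(u_i)$ with $u_i\in V_i$ and $\max_i\|u_i\|\le1/(4\nu C_\eta)$.

In particular, all data can be interpolated. Since $\alpha$ is determined by the data, $Y$ is poised. For the data from $f$, some solution has $\|H_1\|\le12\nu C_\eta L$. Every MSN Hessian therefore has norm at most $(1+12\nu C_\eta)L$. As $\Delta\ge1$, Lemma 3.2 gives the constant $(3+12\nu C_\eta)L$. ∎

**Remark 6.3.** By Remark 5.9, Theorem 6.2 fails for $\varepsilon=0$. When $m$ is proportional to $n^2$, Theorem 5.6 shows that the MN, MFN, and interpolating QS rules have constants at least of order $L\sqrt n$ on the very sets used in Theorem 6.2.

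## 7 Conclusion

We sharpened the fully linear bounds of [6] and bounded, from both sides, the best constant that a linear interpolation rule can achieve. The optimal order is $\sqrt n$ for determined quadratic interpolation and $\sqrt n+m/n$ on well-separated sets. On suitable underdetermined sets, MSN models remove the dependence on dimension altogether.

A gap of at most a factor $\log^2m$ remains in Theorem 5.8 when both $\delta$ and $m/n^2$ are small, and we have not been able to close it. Our analysis also assumes exact function values. Since short steps amplify evaluation errors, it would be useful to determine the best separation for a given noise level.
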